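# Pricing the Min-Max-Delay Problem: An Elementary Proof of Weak NP-completeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Min-Max-Delay, an integer rate $R$ must be routed from a source to a sink of a directed graph with non-negative integer capacities and delays, so that the slowest used path is as fast as possible. Liu, Deng, Zeng and Chen showed that the problem is weakly NP-complete. We give an elementary proof based on one observation: whatever non-negative prices are put on the edges, every feasible flow uses an *affordable* path. One choice of prices gives NP-hardness. Repeatedly choosing prices and taking the fastest affordable path gives an exact algorithm, with no binary search and no call to a linear programming solver. It uses $O(N^5d_{\max}\log(Nd_{\max})(\log R+N\log N))$ arithmetic operations, where $N$ bounds the numbers of nodes and edges and $d_{\max}\ge1$ bounds the edge delays.

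## I. Introduction

A video stream or a supply of perishable goods is often limited by its slowest route. This motivates minimizing the maximum delay of a flow of prescribed rate. When a fixed *amount* is sent once, the classical theory of flows over time applies [2]. When a fixed *rate* must be sustained, the problem is harder. Correa, Schulz and Stier-Moses [3] proved NP-hardness for load-dependent delays. Baier et al. [4] proved it for length-bounded flows with constant edge lengths, even on outerplanar graphs. With unit lengths, linear programming solves the fractional problem in polynomial time [4], [5].

Liu, Deng, Zeng and Chen [1] proved that Min-Max-Delay is weakly NP-complete. Their algorithm runs in time

$$O\big(\log(Nd_{\max})\,N^5d_{\max}^{2.5}\,(\log R+N^2d_{\max}\log(N^2d_{\max}))\big).\tag{1}$$

It performs a binary search over delay-constrained maximum flow problems, each solved through a time-indexed linear program adapted from [6]. The running-time analysis is deferred to a technical report. The other exact pseudo-polynomial methods we know of also rest on a general linear programming algorithm. Table I compares the two proofs.

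**Table I. Ingredients of the two proofs.**

| Task | In [1] | Here |
|---|---|---|
| Extract a partition | saturation of all edges, then averaging | Lem. 1 |
| Find the optimal delay | auxiliary problem and binary search | Lem. 1 |
| Handle the many paths | time-indexed linear program | Dijkstra's algorithm |
| Compute the rates | linear programming solver | a determinant estimate and Cramer's rule |

The paper contains the following results.

▷ We prove weak NP-completeness in Thm. 4, using only the hardness of Partition, Dijkstra's algorithm and basic linear algebra. The hardness proof in [1] was already short, so the main saving is in the algorithm.

▷ We give an exact algorithm in Thm. 3 whose operation count is at most (1), and nearly linear in $d_{\max}$. We count arithmetic operations on rationals of polynomial bit length, and make no comparison of bit complexities.

▷ For completeness, we prove the two results of [1] on integer flows in Thms. 2 and 5, following the constructions there.

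Several ideas are borrowed. The chain network is that of [1]. Pricing edges and computing restricted shortest paths is standard, and underlies the approximation schemes in [7], [8]. The iteration in Lem. 3 is a version of the simplices method of Yamnitsky and Levin [9], and Bartels [10] showed that rounding keeps that method polynomial. More general and more involved oracle methods appear in [11], [12]. What we add is the use of the *fastest* affordable path, which removes the deadline from the algorithm, and a short rounded iteration that produces the flow directly.

## II. System Model and Problem Formulation

Let $G=(V,E)$ be a directed graph with source $s$ and sink $t\ne s$. Edge $e$ has a capacity $c_e$ and a delay $d_e$, both non-negative integers. The required rate $R$ is a positive integer. Put $N=\max\{|V|,|E|\}$ and $d_{\max}=\max\{1,\max_e d_e\}$.

A *path* is a simple $s$–$t$ path, and its delay is $d^p=\sum_{e\in p}d_e$. A *flow* gives the paths rates $f^p\ge0$ that sum to $R$. It is *feasible* if $f_e\triangleq\sum_{p\ni e}f^p\le c_e$ for every edge $e$.

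Min-Max-Delay asks for a feasible flow that minimizes $\mathcal D(f)=\max\{d^p:f^p>0\}$. Its decision version asks whether $\mathcal D(f)\le D$ can be achieved for a given $D$. Int-Min-Max-Delay requires integer rates. The ratio of the integer optimum to the fractional optimum is the *integrality gap*. A problem is *weakly NP-complete* if it is NP-complete and has a pseudo-polynomial time algorithm.

**Definition 1.** Given *prices* $y\in\mathbb R^E_{\ge0}$, put $y(p)=\sum_{e\in p}y_e$. The path $p$ is *affordable* if $y(p)\le y\cdot c/R$.

**Lemma 1.** *For any prices, every feasible flow has an affordable path of positive rate.*

*Proof.* We have $\sum_pf^py(p)=\sum_ey_ef_e\le y\cdot c$, and the rates sum to $R$. ∎

## III. NP-completeness

Given positive integers $a_1,\dots,a_n$ and $k$, the *$k$-chain* has nodes $s=w_0,\dots,w_n=t$ and $v_1,\dots,v_n$. Stage $i$ offers two ways from $w_{i-1}$ to $w_i$:

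- a *slow edge* of delay $a_i$ and capacity $1$;
- a *fast route* $w_{i-1}\to v_i\to w_i$ of delay $0$ and capacity $k-1$.

### A. Hardness of Min-Max-Delay

The Partition problem is NP-complete [13]. It asks whether positive integers $a_1,\dots,a_n$ of sum $2b$ have a subfamily of sum $b$.

**Theorem 1.** *The decision version of Min-Max-Delay is NP-hard, even for unit capacities and $R=2$.*

*Proof.* Take the $2$-chain with $R=2$. We claim that maximum delay at most $b$ is achievable if and only if Partition has a solution.

**If Part.** Send one unit along the path whose slow edges are those of the solution. Send another along the path that makes the opposite choice at every stage. The two paths are edge-disjoint and have delay $b$.

**Only If Part.** Give edge $(w_{i-1},v_i)$ the price $a_i$, and make all other edges free. Then $y\cdot c/R=b$, and every path has $d^p+y(p)=2b$. By Lem. 1, a feasible flow with $\mathcal D(f)\le b$ uses a path with $d^p\le b$ and $y(p)\le b$. Hence $d^p=b$, and the slow edges of $p$ solve Partition. ∎

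### B. Strong NP-completeness of Int-Min-Max-Delay

The 3-Partition problem is strongly NP-complete [13]. It asks whether $3k$ integers of sum $kb$, each strictly between $b/4$ and $b/2$, can be split into $k$ groups of sum $b$.

**Theorem 2.** *The decision version of Int-Min-Max-Delay is strongly NP-complete.*

*Proof.* Take the $k$-chain with $R=k$. An integer flow is a list of $k$ paths. It is feasible exactly when each slow edge lies on one of them and on no other. Thus feasible integer flows correspond to splittings into $k$ groups, and the path delays are the group sums. These sums are all at most $b$ exactly when they all equal $b$. The reduction introduces no larger numbers, so it proves strong NP-hardness.

For membership in NP we use the counting argument of [14]. Take an integer solution with the least number $\sigma$ of used paths. If $2^\sigma>(\sigma+1)^{|E|+1}$, two different sets of used paths have the same size and cover each edge equally often. Remove their common members. Subtract the least rate in the first set from all its paths, and add that amount to all paths of the second. This gives a solution with fewer paths, a contradiction. So $\sigma=O(N\log N)$, and the solution is a short certificate. ∎

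## IV. Optimal Pseudo-polynomial Time Algorithm

By Lem. 1, a fastest affordable path is never slower than the optimum, whatever the prices. So any feasible flow assembled from such paths is optimal. Lem. 2 finds the paths, Lem. 3 chooses the prices and assembles a nearly feasible flow, and Lem. 4 makes it feasible.

Assume $E\neq\emptyset$. Lower every capacity above $R$ to $R$, and add a loop at $s$ of capacity $R$ and delay $0$. Neither change affects the feasible flows. Let $m\ge2$ be the resulting number of edges, $\chi_p$ the incidence vector of $p$, and $\mathbf 1$ the all-ones vector. Put

$$z_p=\chi_p-c/R.$$

Then $z_p\ge-\mathbf 1$, and $p$ is affordable exactly when $y\cdot z_p\le0$. Moreover, $z_p$ is not a multiple of $\mathbf 1$, since it is $-1$ on the loop and non-negative on $p$.

**Lemma 2.** *Given rational prices, $O(N^2d_{\max}\log(Nd_{\max}))$ operations suffice to find an affordable path of least delay, or to show that no path is affordable.*

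*Proof.* Form a graph on the pairs $(v,\tau)$ with $0\le\tau\le Nd_{\max}$. For each edge $e=(u,v)$, join $(u,\tau)$ to $(v,\tau+d_e)$ with length $y_e$. Run Dijkstra's algorithm from $(s,0)$, and take the least $\tau$ for which $(t,\tau)$ has distance at most $y\cdot c/R$. Every affordable path $p$ shows that such a $\tau$ exists and that $\tau\le d^p$. Conversely, deleting cycles from the walk found gives an affordable path of delay at most $\tau$. ∎

**Lemma 3.** *Suppose an oracle answers every price vector we submit with an affordable path. After $K=O(m^3(\log R+m\log m))$ queries at most, we can construct a flow on the returned paths with $f_e\le c_e+\varepsilon$ for all $e$, where $0\le\varepsilon<1/(m+1)!$. This takes $O(m^2K)$ operations on rationals whose bit length is polynomial in $m$ and $\log R$.*

*Proof.* Let $C$ be the cone generated by the unit vectors and by the $z_p$ of the returned paths. Starting from $B=I$, we maintain an invertible $m\times m$ matrix whose columns $B_1,\dots,B_m$ **lie in $C$ and sum to $\mathbf 1$**. Each round will increase $\det B$.

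**One round.** Put $y^{\mathsf T}=\mathbf 1^{\mathsf T}B^{-1}$. If some $y_e<0$, let $z$ be the unit vector of $e$. Otherwise submit $y$, and let $z=z_p$ for the answer $p$. In both cases $z\in C$, $y\cdot z\le0$, and $z$ is not a multiple of $\mathbf 1=B\mathbf 1$.

Thus $B^{-1}z$ is a non-constant vector whose entries sum to $y\cdot z\le0$. Raise all entries equally until they sum to zero. Then scale by a positive factor so that the largest entry, in position $k$ say, is $1$. Call the result $\alpha$, and put

$$\beta_i=\frac{\lceil2m\alpha_i\rceil}{32m^3}.$$

We obtained $\beta$ from $B^{-1}z$ by raising entries and scaling by positive factors. Since $z$ and the columns of $B$ lie in $C$, so does $B\beta$. Since $\sum_{i\ne k}\alpha_i=-1$ and $\sum_i|\alpha_i|\le2(m-1)$,

$$\sum_{i\ne k}\beta_i\le-\frac1{32m^2},\qquad\sum_i|\beta_i|\le\frac1{8m}.\tag{2}$$

Now multiply each column $B_i$ by $1-\beta_i>0$, and add the total removed, $B\beta$, to column $k$. The columns stay in $C$ and keep their sum. The new column $k$ is $B_k+\sum_{i\ne k}\beta_iB_i$, so the determinant is multiplied by $\prod_{i\ne k}(1-\beta_i)$. By (2) and the inequality $\ln(1-x)\ge-x-x^2$ for $|x|\le\frac12$, the logarithm of this factor is at least

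$$\frac1{32m^2}-\frac1{64m^2}=\frac1{64m^2}.$$

**The flow.** Put $H=R\,(m+1)!$ and run $K=64m^3\lceil\log_2(m(1+H))\rceil$ rounds. Then $\det B>(m(1+H))^m$.

Write $B_i\ge\sum_p\lambda_{ip}z_p$ with $\lambda_{ip}\ge0$. Put $\lambda_p=\sum_i\lambda_{ip}$ and $\Lambda=\sum_p\lambda_p$. The entries of $B_i$ are at least $-\sum_p\lambda_{ip}$, and each row of $B$ sums to $1$. So all entries of $B$ lie in $[-\Lambda,1+\Lambda]$, and $\det B\le(m(1+\Lambda))^m$. Therefore $\Lambda>H$.

Adding the columns gives $\sum_p\lambda_p(\chi_p-c/R)\le\mathbf 1$. Hence $f^p=R\lambda_p/\Lambda$ is the required flow, with $\varepsilon=R/\Lambda$.

**Cost.** A round consists of $O(m)$ elementary column operations, so updating $B$ and $B^{-1}$ costs $O(m^2)$. It expresses the new columns through the old columns and $z$, using $O(m)$ non-negative coefficients. Substituting these expressions backwards into $\mathbf 1=\sum_iB_i$ gives the $\lambda_p$ in $O(mK)$ operations.

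Finally, $B$ is a product of at most $K$ matrices whose entries are multiples of $1/(32m^3)$ of absolute value at most $2$. So its entries have polynomial bit length. The same then holds for $B^{-1}$ and the coefficients of each round, and therefore for the $\lambda_p$. ∎

**Lemma 4.** *Suppose a flow uses $K$ paths and has $f_e\le c_e+\varepsilon$ for all $e$, where $0\le\varepsilon<1/(m+1)!$. Then at most $m+1$ of these paths carry a feasible flow whose rates have numerators and denominators at most $R\,(m+1)!$. For rational data it can be found in $O(m^2K)$ operations on numbers of polynomial bit length.*

*Proof.* The vector $(R,c+\varepsilon\mathbf 1)$ is a non-negative combination of the vectors $(1,\chi_p)$ and the unit vectors of the edges. By Carathéodory's theorem, some $m+1$ of these $0/1$ vectors form an invertible matrix $A$ with $A^{-1}(R,c+\varepsilon\mathbf 1)\ge0$.

Put $x=A^{-1}(R,c)$. By Cramer's rule, each $|\det A|\,x_j$ is an integer of absolute value at most $R\,(m+1)!$. Replacing $c$ by $c+\varepsilon\mathbf 1$ changes it by at most $\varepsilon(m+1)!<1$ and makes it non-negative. Hence $x\ge0$, and the path coordinates of $x$ are the required rates.

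To find $A$, start with the basis formed by one path vector and the unit vectors. Take each other path in turn, and shift its weight onto the basis until some weight reaches zero. If that weight is a basis weight, exchange the two vectors. Each path costs $O(m^2)$ operations, including the update of the inverse. After each step, the basis weights are determined from the unprocessed weights by an invertible $0/1$ system, so their bit length stays polynomial. ∎

**The algorithm.** Run Lem. 3 with Lem. 2 as its oracle. If some query has no affordable path, report infeasibility. Otherwise apply Lem. 4 and output the resulting flow.

**Theorem 3.** *The algorithm solves Min-Max-Delay exactly, using*

$$O\big(N^5d_{\max}\log(Nd_{\max})(\log R+N\log N)\big)$$

*arithmetic operations on rationals of polynomial bit length.*

*Proof.* By Lem. 1, a report of infeasibility is correct. Otherwise the output is feasible. Each of its paths is a fastest affordable path for some prices. By Lem. 1, an optimal flow uses a path that is affordable at those same prices. So no output path is slower than the optimum.

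The cost is dominated by $O(N^3(\log R+N\log N))$ calls to Lem. 2. ∎

**Theorem 4.** *The decision version of Min-Max-Delay is weakly NP-complete.*

*Proof.* Lem. 4 with $\varepsilon=0$ turns any solution into a certificate of polynomial size, so the problem is in NP. It is NP-hard by Thm. 1 and solvable in pseudo-polynomial time by Thm. 3. ∎

*Remark.* A reader who accepts the ellipsoid method, and does not need an explicit exponent, can skip Lem. 3. That method decides whether a polyhedron given by a separation oracle is empty, in oracle time polynomial in the dimension and the bit length of one defining inequality [11, Thm. 6.4.1]. Answer each of its queries with a violated inequality, either $y_e\ge0$ or $y\cdot z_p\ge1$ with $p$ from Lem. 2. These answers are valid for the empty set, so the method reports emptiness. They are equally valid for the system consisting of $y\ge0$ and the returned inequalities, which is therefore inconsistent. By Farkas' lemma the returned paths carry a feasible flow, and a linear program of polynomial size finds it.

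## V. Integrality Gap

**Theorem 5.** *The integrality gap can be arbitrarily large.*

*Proof.* Let $n\ge2$. Take $n-1$ copies of the $2$-chain with $a_1=\dots=a_n=1$, sharing only $s$ and $t$, and let $R=n$.

In each copy, send $1/(n-1)$ along each of the $n$ paths that have exactly one slow edge. This flow is feasible and has maximum delay $1$. It is optimal, because the paths of delay zero can carry only $n-1$ units.

Feasible integer flows exist, since $2(n-1)\ge n$. Each sends two units through some copy. Those two paths together use all $n$ slow edges of the copy, so one has delay at least $n/2$. ∎

## VI. Conclusion

Both halves of the weak NP-completeness of Min-Max-Delay follow from the fact that a feasible flow always uses an affordable path. On a chain, such a path solves Partition. In a general network, polynomially many fastest affordable paths carry an optimal flow, and an elementary determinant argument finds them together with their rates.

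## References

[1] Q. Liu, L. Deng, H. Zeng, and M. Chen, "On the min-max-delay problem: NP-completeness, algorithm, and integrality gap," arXiv:1707.02650, 2017.

[2] L. R. Ford and D. R. Fulkerson, *Flows in Networks*. Princeton University Press, 1962.

[3] J. R. Correa, A. S. Schulz, and N. E. Stier-Moses, "Fast, fair, and efficient flows in networks," *Oper. Res.*, vol. 55, no. 2, pp. 215–225, 2007.

[4] G. Baier, T. Erlebach, A. Hall, E. Köhler, P. Kolman, O. Pangrác, H. Schilling, and M. Skutella, "Length-bounded cuts and flows," *ACM Trans. Algorithms*, vol. 7, no. 1, art. 4, 2010.

[5] A. R. Mahjoub and S. T. McCormick, "Max flow and min cut with bounded-length paths: complexity, algorithms, and approximation," *Math. Program.*, vol. 124, pp. 271–284, 2010.

[6] C.-C. Wang and M. Chen, "Sending perishable information: Coding improves delay-constrained throughput even for single unicast," in *Proc. IEEE ISIT*, 2014.

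[7] G. Baier, "Flows with path restrictions," Ph.D. thesis, TU Berlin, 2003.

[8] K. Altmanová, P. Kolman, and J. Voborník, "On polynomial-time combinatorial algorithms for maximum $L$-bounded flow," *J. Graph Algorithms Appl.*, vol. 24, no. 3, pp. 303–322, 2020.

[9] B. Yamnitsky and L. A. Levin, "An old linear programming algorithm runs in polynomial time," in *Proc. IEEE FOCS*, 1982.

[10] S. G. Bartels, "The complexity of Yamnitsky and Levin's simplices algorithm," Tech. Rep. 478-1995, TU Berlin, 1995.

[11] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[12] D. Dadush, L. A. Végh, and G. Zambelli, "On finding exact solutions of linear programs in the oracle model," arXiv:2606.11820, 2026.

[13] M. R. Garey and D. S. Johnson, *Computers and Intractability*. Freeman, 1979.

[14] F. Eisenbrand and G. Shmonin, "Carathéodory bounds for integer cones," *Oper. Res. Lett.*, vol. 34, pp. 564–568, 2006.
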